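# Circular 1's Without Proper Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartholdi, Orlin and Ratliff showed that cyclic staffing is solvable in polynomial time when no shift lies strictly inside another. We relax this hypothesis in two ways. First, polynomial time suffices whenever nested shifts can be uncrossed at no extra cost. This follows from a theorem on periodic lattices of shifts with submodular costs, which also covers every matrix with circular 1's in rows. Second, with no condition on nesting, and for arbitrary nonnegative integer costs and demands written in binary, a problem with $m$ periods and input length $L$ is solvable deterministically in time $2^{O(m^{3/4}\log^4m)}L^{O(1)}$. The second bound is subexponential but not polynomial.

## 1. Shifts Inside Shifts

Our subject is the integer program

$$\min\ cx\quad\text{s.t.}\quad Ax\ge b,\quad x\ge0\text{ integer},\tag{1.1}$$

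where $A$ is $m\times n$, the vectors $b,c$ are nonnegative and integer, and the binary input length is $L$.

In the cyclic staffing model, $A$ has *circular 1's in columns*. Each column is a shift $(s,t]$ with $1\le t-s\le m$, covering periods $s+1,\dots,t$ modulo $m$. Translates by multiples of $m$ describe the same shift. We call $(s',t']$ *nested* in $(s,t]$ if $s<s'$ and $t'<t$. The matrix is *properly compatible* if no nesting occurs.

The main result of Bartholdi, Orlin and Ratliff [1, Lemma 7.1] is that (1.1) is polynomially solvable for properly compatible matrices. They also handle unit costs, by discarding dominated shifts. Their method covers all matrices with circular 1's in rows [2]; see also [9].

For arbitrary shifts, Hochbaum and Levin [12] gave a 2-approximation, solved the case of uniform demands, and related the problem to exact matching. Exact matching has a randomized polynomial algorithm when weights are polynomially bounded [17]. Recent preprints give a deterministic polynomial algorithm for the unweighted bipartite case [5], and deterministic subexponential time for polynomially bounded weights [10]. These results do not cover binary costs; see [7] for that question. For binary costs, the best published bound in terms of $m$ that we know is $2^{O(m)}L^{O(1)}$, obtained by applying Jansen and Rohwedder [13] to formulation (3.1) below.

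Call a staffing problem *uncrossable* if the following holds. Whenever a shift $(s',t']$ is nested in a shift $(s,t]$, there are shifts containing $(s,t']$ and $(s',t]$, respectively, whose total cost is at most that of the nested pair. Properly compatible problems are uncrossable for every $c$, and unit-cost problems are uncrossable for every set of shifts.

**Theorem 1.1.** Problem (1.1) is solvable in polynomial time, with a number of arithmetic operations bounded independently of $b$ and $c$, when its columns form a periodic lattice with submodular costs, as defined in Section 2. The same conclusion holds for every uncrossable staffing problem, and for every $A$ with circular 1's in rows.

**Theorem 1.2.** For every $A$ with circular 1's in columns, and all nonnegative integer $b$ and $c$, problem (1.1) is solvable deterministically in time $2^{O(m^{3/4}\log^4m)}L^{O(1)}$ and polynomial space.

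Theorem 1.1 strictly contains the theorem of [1]. Theorem 1.2 drops the nesting hypothesis altogether but gives up polynomial time. We do not settle whether the unrestricted problem is polynomial. Section 2 proves the first theorem, and Sections 3–9 prove the second.

## 2. A Lattice of Shifts

Fix a clock length $T$. Let $\mathcal U\subseteq\mathbb Z^q$ be closed under coordinatewise minimum $\wedge$, coordinatewise maximum $\vee$, and translation by $\pm T\mathbf 1$. Think of $u\in\mathcal U$ as the times of $q$ events in a shift.

We say that the columns of (1.1) form a *periodic lattice with submodular costs* if:

1. The columns are the translation classes of $\mathcal U$, each given by a representative.
2. For given coordinates $p_i,p_i'$ and integers $\alpha_i,\beta_i$, the entry in row $i$ is
$$a_i(u)=\Big\lfloor\frac{u_{p_i'}-\beta_i}{T}\Big\rfloor-\Big\lfloor\frac{u_{p_i}-\alpha_i}{T}\Big\rfloor .$$
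3. The costs satisfy $c(u\wedge v)+c(u\vee v)\le c(u)+c(v)$.

Let LP$(h)$ be the continuous relaxation of (1.1) with the workforce fixed by $\mathbf 1x=h$. The next proof combines chain uncrossing [15, 18] with the round-off idea of [1, §9]. Matching starts to ends in first-in, first-out order is also familiar from implicit models of shift length [16].

**Lemma 2.1.** If $h$ is an integer and LP$(h)$ is feasible, then it has an integer optimum.

**Proof.** Assume $h>0$. Put $\psi(u)=\sum_{p<p'}(u_p-u_{p'})^2$, which is constant on classes. Among the optimal solutions, choose $x$ minimizing $\sum_u\psi(u)x_u$.

Suppose two members $u,v$ of classes in the support are incomparable. Move a small amount from each of them to $u\wedge v$ and $u\vee v$. This preserves $\mathbf 1x$. It preserves $Ax$, because each $a_i$ is a sum of functions of single coordinates. The cost does not rise. But $\psi(u\wedge v)+\psi(u\vee v)<\psi(u)+\psi(v)$, a contradiction. So the members of these classes form a chain.

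Lay the chain in order along the real line, giving $u$ a half-open segment of length $x_u$. This defines a nondecreasing, right-continuous map $U:\mathbb R\to\mathcal U$ with $U(z+h)=U(z)+T\mathbf 1$. For $0\le\theta<1$, let $x^\theta_u$ count the points of $\theta+\mathbb Z$ in the segment of $u$. Since $h$ is an integer, this count is constant on classes.

For row $i$, let $Y$ be the least $z$ with $U_{p_i}(z)\ge\alpha_i$, and let $Y'$ be the least $z$ with $U_{p_i'}(z)\ge\beta_i$. Then
$$a_i(U(z))=\lfloor(z-Y')/h\rfloor-\lfloor(z-Y)/h\rfloor .$$
Integrating over $[0,h)$ gives $(Ax)_i=Y-Y'$. Summing over $z=\theta,\dots,\theta+h-1$ gives
$$(Ax^\theta)_i=\lfloor\theta-Y'\rfloor-\lfloor\theta-Y\rfloor\ge\lfloor Y-Y'\rfloor\ge b_i .$$
Thus every $x^\theta$ is feasible. Their average over $\theta$ is $x$, so one of the at most $n+1$ distinct vectors $x^\theta$ is optimal. Q.E.D.

**Proof of Theorem 1.1.** Solve the relaxation of (1.1), obtaining a workforce $h^*$. The value of LP$(h)$ is convex in $h$, so the best integer $h$ is $\lfloor h^*\rfloor$ or $\lceil h^*\rceil$. For each feasible choice, solve LP$(h)$, minimize the secondary objective over the optimal face, and round as in Lemma 2.1. Tardos's algorithm [19] solves each of these linear programs in a number of operations polynomial in the size of its constraint matrix alone.

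For circular 1's in rows, take $q=1$, $T=n$ and $\mathcal U=\mathbb Z$. Then $a_i$ is the indicator of the circular block $\beta_i,\dots,\alpha_i-1$. Every cost vector is submodular on a chain.

For an uncrossable problem, take $T=m$. Let $\mathcal U$ consist of the pairs $(s,t)$, $s<t$, for which $(s,t]$ is contained in a shift. This is a lattice with at most $m^2$ classes, and $a_i(s,t)=\lfloor(t-i)/m\rfloor-\lfloor(s-i)/m\rfloor$. Charge each pair the cost of a cheapest shift containing it. This leaves the optimal value unchanged.

To check submodularity, let $s<s'<t'<t$. Let $I$ and $J$ be cheapest shifts containing $(s,t]$ and $(s',t']$. If $J$ contains $(s,t']$ or $(s',t]$, then $I$ contains the other, and the inequality follows. Otherwise $J$ is nested in $I$, and uncrossability supplies the two required shifts. Q.E.D.

## 3. A Network and One Equation

Now let the shifts and costs be arbitrary. We study

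$$\min\ cx\quad\text{s.t.}\quad\partial x=d,\quad rx=k,\quad x\ge0\text{ integer},\tag{3.1}$$

on a directed graph $(V,E)$ with $p\le m$ nodes. Loops are allowed, $\partial x$ is inflow minus outflow, the data are integer, and $c\ge0$. Each arc has a *label* $r_e\in\{-1,0,1\}$. Among parallel arcs with equal labels we keep a cheapest one, so $|E|\le3p^2$.

To put (1.1) in this form, write $Ax-\sigma=b$ with surplus $\sigma\ge0$. Keep row $m$, and take the differences of cyclically consecutive rows. On the nodes $\mathbb Z_m$, shift $(s,t]$ becomes an arc $s\to t$, and $\sigma_i$ becomes an arc $i\to i-1$. The differences read $\partial x(i)=b_i-b_{i+1}$, and row $m$ becomes the equation $rx=k$.

Write $E[X]$ for the arcs with both ends in $X$, and $\delta(X)$ for those with exactly one. Let $x^\circ$ and $x^*$ be the lexicographically least optimal solutions of the relaxation and of (3.1). The next lemma uses the standard arguments of [4] and [6].

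**Lemma 3.1.** If (3.1) is feasible, then $\|x^*-x^\circ\|_\infty\le3m^3$. Moreover, each arc in the support of $x^*$ can be assigned to one of its ends so that no node receives more than 10 arcs.

**Proof.** Order vectors first by cost and then lexicographically. The constraint matrix has rank at most $p$. Expanding along $r$ shows that its subdeterminants are at most $p$ in absolute value. Hence $x^*-x^\circ$ is a sign-compatible nonnegative combination of at most $|E|$ integer kernel vectors $u$ with $\|u\|_\infty\le p$. If some $u$ had coefficient at least 1, then $x^*-u$ and $x^\circ+u$ would be feasible for their respective problems, and one would be an improvement. This proves the first claim.

Suppose a nonempty set $X$ spans $10|X|$ support arcs. These arcs have $1024^{|X|}$ subsets $S$. The pair $(\partial\mathbf 1_S,r\mathbf 1_S)$ takes at most
$$(20|X|+1)\prod_{v\in X}(\deg v+1)\le441^{|X|}$$
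values, by the inequality of arithmetic and geometric means. So two subsets agree. If $u$ is their difference, then $x^*\pm u$ are both feasible and one is an improvement. Thus every nonempty $X$ spans fewer than $10|X|$ support arcs, and Hall's theorem gives the assignment. Q.E.D.

The *period* $\operatorname{per}(F)$ of an arc set $F$ is the greatest common divisor of $rz$ over all integer circulations $z$, of either sign, supported on $F$. It is 0 if all these labels vanish, and it never exceeds $m$. If there is an integer vector $\pi$ with $r_{uv}\equiv\pi(v)-\pi(u)\pmod{g'}$ on $F$, then $g'$ divides $\operatorname{per}(F)$. Congruence modulo 0 means equality.

Put $g=\operatorname{per}(E)$. If $g=0$, then $rx$ is constant on $\partial x=d$, and (3.1) is an ordinary flow problem. If $g>0$, all integer solutions of $\partial y=d$ have the same label modulo $g$. Through Section 7 we assume that $g>0$, that this residue is $k$, and that the relaxation is feasible.

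## 4. Two Kinds of Thin Sets

Since $m$ is only an upper bound on $p$, we may assume it is large. Put

$$B=\lceil m^{3/4}\log m\rceil,\qquad\varphi=B/m,\qquad D=\lceil2\ln m/\varphi\rceil=\Theta(m^{1/4}).$$

Introduce a variable $\kappa_{e,v}\ge0$ for each end $v$ of each arc $e$, and write $\kappa_e=\sum_v\kappa_{e,v}$. For an integer $W$, let $K(W)$ be the polyhedron

$$\partial x=d,\qquad rx=k,\qquad cx\le W,\qquad\kappa_e\le x_e\ \ (e\in E),\qquad\sum_e\kappa_{e,v}\le10\ \ (v\in V).$$

If $cx^*\le W$, Lemma 3.1 gives a point $(x^*,\kappa^*)\in K(W)$ in which $\kappa^*(F)$ counts the support arcs of $x^*$ in $F$.

Consider two families of inequalities:

$$\kappa(\delta(X))\ge800\varphi|X|\qquad\text{for }\sqrt m\le|X|\le3p/4,\tag{I}$$

$$\kappa(F)\ge CB\lceil\log m\rceil\qquad\text{for }\operatorname{per}(E\setminus F)\ne g.\tag{II}$$

Here $C$ is a sufficiently large absolute constant. The implied constants in Sections 5–7 do not depend on it.

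These inequalities need not be valid for $x^*$. If $x^*$ violates one, it uses few arcs of the set concerned, so we can enumerate its values there. Deleting the set then splits the network or changes its period.

**Lemma 4.1 (rounding).** Given a rational point of $K(W)$, we can find in polynomial time either a feasible solution of (3.1) of cost at most $W$, or an inequality (I) or (II) that the point violates.

If $p<4B$, then $\kappa(E)\le10p$ violates (II) with $F=E$. So assume $p\ge4B$. In the next three sections, "we can find" means that in polynomial time we find either the stated object or a violated inequality. In the latter case Lemma 4.1 is proved.

## 5. Short Paths

Let $(x,\kappa)$ be the given point. Optimal dual prices for the relaxation give reduced costs $\bar c\ge0$ with $cx'=cx^\circ+\bar cx'$ for all solutions $x'$ of the equations in (3.1). Put $\gamma=W-cx^\circ+\frac12>0$. Then $\bar cx\le\gamma$, and it suffices to find a feasible integer $y$ with $\bar cy\le\gamma$.

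Put $\omega=\kappa/10$, so that $\omega(E[X])\le|X|$ and $\omega_e\le2$. Let $\bar x$ be a vertex minimizing $\bar c$ subject to the equations and $\bar x\ge\omega$. Comparison with $(9x^\circ+x)/10$ gives
$$\bar c\bar x\le\gamma/10.$$

For an integer $y\ge0$, the residual graph $G_y$ has a forward copy $e^+$ of every arc, with label $r_e$. When $y_e\ge1$ it also has a backward copy $e^-$, with label $-r_e$. Define weights by $\xi(e^+)=\bar x_e$ if $y_e=0$, and otherwise by
$$\xi(e^+)=(\bar x_e-y_e)^++\omega_e,\qquad\xi(e^-)=(y_e-\bar x_e)^++\omega_e .$$
For $F\subseteq E$, let $\xi(F)$ be the total weight of the copies of its arcs. The net flow of $\xi$ on $e$ is $\bar x_e-y_e$, and
$$\omega_e\le\xi(e^+)\le2\bar x_e,\qquad\xi(\{e\})\le|\bar x_e-y_e|+2\omega_e.$$

Let $s$ be either $\lceil\sqrt m\rceil$ or $B$. Define lengths $\ell(e^+)=1+s\bar c_e/\gamma$ and $\ell(e^-)=1$. Then
$$\sum_a\xi(a)(\ell(a)-1)\le s.\tag{5.1}$$
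Pushing one unit along a simple residual path or cycle of length $\lambda$ changes at most $\lambda$ entries of $y$. It raises $\bar cy$ by at most $\lambda\gamma/s$.

Call $y$ *$s$-close* if $\|\partial y-d\|_1\le2$ and
$$\sum_{e\in E[X]}|y_e-\bar x_e|\le14|X|+s\quad\text{for all }X\subseteq V.$$
In that case $\xi(E[X])\le16|X|+s$, and the weights entering and leaving any node set differ by at most 1. The next lemma uses region growing [14].

**Lemma 5.1.** Let $y$ be $s$-close, and let $Z\subseteq E$ have $\xi(Z)\le\varphi s$. We can find $N\subseteq V$ with $|N|\le2s$ and $\xi(\delta(N))\le160\varphi s$, such that every node outside $N$ reaches every other such node by a residual path of length at most $2D$ avoiding $Z$.

**Proof.** Delete the copies of $Z$ and start with $X=\emptyset$. Repeat the following while $|X|<s$ and some $v\notin X$ reaches at most $p/2$ nodes within distance $D$.

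In the graph with $X$ also deleted, let $S_\rho$ be the out-ball of radius $\rho$ about $v$, and let $t(\rho)$ be the weight leaving it. Put $h(\rho)=1+\int_0^\rho t$. Then
$$h(\rho)\le1+\sum_{a:\ \operatorname{tail}(a)\in S_\rho}\xi(a)\ell(a)\le1+18m.$$
If $t>\varphi h$ held throughout $[0,D]$, we would have $h(D)\ge e^{\varphi D}\ge m^2$. So some $\rho\le D$ has $t(\rho)\le\varphi h(\rho)$. Add that ball to $X$.

Let $t_*$ be the sum of the values $t(\rho)$ for the chosen balls. The sets of arcs counted for different balls are disjoint, so (5.1) gives
$$t_*\le\varphi\big(|X|+\xi(E[X])+t_*+s\big).$$
As $\varphi\le\frac12$, we get $t_*\le\varphi(34|X|+4s)$. In $G_y$, the weight leaving $X$ is at most $t_*+\varphi s$. Since $\varphi s\ge1$,
$$\xi(\delta(X))\le2(t_*+\varphi s)+1\le79\varphi\max\{|X|,s\}.$$

If $|X|\ge s$, then $|X|<s+p/2\le3p/4$ and $\kappa(\delta(X))\le790\varphi|X|$, which violates (I). Otherwise every node outside $X$ reaches more than $p/2$ nodes within distance $D$.

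Do the same with in-balls, obtaining $X'$, and put $N=X\cup X'$. For $u,v\notin N$, the out-ball of $u$ meets the in-ball of $v$. Q.E.D.

The arcs with an end in $N$ have total weight $O(s)$.

## 6. Nearly the Right Label

**Lemma 6.1.** We can find an integer $y\ge0$ with
$$\partial y=d,\qquad|ry-k|\le3\sqrt m,\qquad\bar cy\le0.6\gamma,\qquad\|y-\bar x\|_\infty\le2,$$
and $\sum_{e\in E[X]}|y_e-\bar x_e|\le14|X|$ for every $X$.

**Proof.** Let $f=\bar x-\lfloor\bar x\rfloor$. The arcs with $\bar x_e>\omega_e$ have independent columns, so any $X$ spans at most $|X|$ of them. By Hall's theorem they can be assigned to distinct ends. Assign every other arc to an end with the larger $\kappa_{e,v}$. The arcs assigned to any one node then carry a total $f$ of at most 3.

For each node $v$, add nodes $v',v''$ and arcs $v\to v'$, $v''\to v$ of zero cost and label. An arc assigned to $v$ with tail $v$ now starts at $v'$. Every other arc assigned to $v$ now ends at $v''$. Extend $f$ by conservation at the new nodes. All its node balances are integers.

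Consider flows with these balances and label $rf$ that lie between $\lfloor f\rfloor$ and $\lceil f\rceil$. Take a vertex minimizing $\bar c$. Every nonintegral arc lies on an undirected cycle of nonintegral arcs, and their independence permits at most one cycle. So the vertex is $f^0+\mu\chi$, where $\chi$ is zero or a signed cycle, and $f^0$ and $f^0+\chi$ are integer flows within the bounds. Reversing the cycle if necessary, we have $0\le\mu\le\frac12$.

On the original arcs put $y^0=\lfloor\bar x\rfloor+f^0$ and $y^1=y^0+\chi$. Then
$$(1-\mu)\bar cy^0+\mu\bar cy^1\le\gamma/10,\qquad t:=k-ry^0=\mu\,r\chi .$$
In particular $\bar cy^0\le\gamma/5$. If $t=0$, put $y'=y^0$.

Otherwise $\chi$ is a closed trail in $G_{y^0}$ with label $t/\mu$. Its forward arcs cost at most $\bar cy^1\le\gamma/(10\mu)$. Since labels are $0$ or $\pm1$, the trail contains $\lfloor1/\mu\rfloor\ge1/(2\mu)$ arc-disjoint subtrails of label exactly $t$. One has forward cost at most $\gamma/5$. Push a unit along it to obtain $y'$.

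Now $ry'=k$, $\bar cy'\le0.4\gamma$ and $\|y'-\bar x\|_\infty\le1$. On the arcs assigned to a node, $f^0$ and $f^0+\chi$ each total at most 5, because only two new arcs are rounded up there. Hence $|y'-\bar x|$ totals at most $5+5+3=13$ on those arcs, and $y'$ is $s$-close for $s=\lceil\sqrt m\rceil$. If $\partial y'=d$, we are done.

If not, $\bar x-y'$ is a unit flow in $G_{y'}$ from the end of the subtrail to its start. By flow decomposition, a cheapest such path has forward cost at most $\gamma/10$. Apply Lemma 5.1 with $Z=\emptyset$. If the path has nodes outside $N$, replace the part between the first and last of them by a path of length at most $2D$. Then remove any loops.

The resulting simple path has at most $2s+2D\le3\sqrt m$ arcs. Its forward cost is at most $\gamma/10+2D\gamma/s=\gamma/10+o(\gamma)$. It has at most $|X|$ arcs inside any $X$. Pushing a unit along it gives $y$. Q.E.D.

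## 7. Exact Change

We first reserve cycles whose labels can make up any multiple of $g$ in some window. We then steer the remaining error into that window. Throughout this section, $s=B$ and $H=6D$.

The following elementary fact is in the spirit of results on dense subset sums [8].

**Lemma 7.1.** Suppose $6H$ lists of integers in $[-H,H]$ each have greatest common divisor 1. The subset sums of their concatenation include $H+1$ consecutive integers.

**Proof.** Changing a sign only translates the subset sums, so assume all entries are positive. Form six groups of $H$ lists, with totals $H\le\sigma_1\le\dots\le\sigma_6$.

The subset sums of a group meet every residue class modulo every $a\le H$. Indeed, a nonempty proper subset of $\mathbb Z_a$ cannot be invariant under all entries of a list, so each list adds a residue until all are present.

Call an integer between zero and the total a *hole* if it is not a subset sum. Group $i$ has fewer than $\sigma_i$ holes. Appending an entry $a$ raises the total by $a$. It also creates at least $a$ new sums, one above the largest old sum in each residue class modulo $a$. So the number of holes does not increase.

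Thus groups 1, 3, 4 together have fewer than $\sigma_1$ holes, and groups 2, 5, 6 together have fewer than $\sigma_2$. Both totals are at least $\sigma_1+\sigma_2+H$. For $\sigma_1+\sigma_2\le j\le\sigma_1+\sigma_2+H$, one of the $j+1$ decompositions $j=i+(j-i)$ therefore avoids both sets of holes. Q.E.D.

**Lemma 7.2.** For the $y$ of Lemma 6.1, we can find simple cycles of $G_y$, on disjoint sets of arcs and of total length $O(\sqrt m\log m)$, whose subset label sums include $\tau,\tau+g,\dots,\tau+Hg$ for some multiple $\tau$ of $g$.

**Proof.** We build $6H$ lists of cycles, each cycle of length at most $5D$, so that the labels in each list have greatest common divisor $g$. Let $Z$ be the set of arcs used so far. Let $g'\ne g$ be the greatest common divisor of the current list, with $g'=0$ for an empty list. It is a multiple of $g$.

Each cycle we add will have a label not divisible by $g'$. A list therefore needs at most $1+\log_2(5D)$ cycles, and the total length is $O(D^2\log m)=O(\sqrt m\log m)$. Consequently $\xi(Z)\le6|Z|\le\varphi B$ at all times.

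Apply Lemma 5.1 and fix $o\notin N$. For $v\notin N$, let $P_v$ and $Q_v$ be paths from $o$ to $v$ and back, each of length at most $2D$ and avoiding $Z$. Let $F$ consist of $Z$, the arcs with an end in $N$, and the arcs with $\ell(e^+)>D$. By (5.1) and Lemma 5.1, $\kappa(F)=O(B)$.

For each $e=uv\notin F$, examine the closed walks $P_ue^+Q_v$ and $P_vQ_v$. If all their labels are divisible by $g'$, then $r_{uv}\equiv r(P_v)-r(P_u)\pmod{g'}$ outside $F$. Hence $\operatorname{per}(E\setminus F)\ne g$, and (II) is violated. Otherwise one of the walks contains a simple cycle whose label is not divisible by $g'$. Add it to the list.

Finally, divide the labels by $g$ and apply Lemma 7.1. Q.E.D.

**Lemma 7.3.** Let $y$ be $B$-close, with $\partial y=d$ and $|ry-k|\le B$. Let $\xi(Z)\le\varphi B$. For either prescribed sign, we can find a simple residual cycle $Q$ avoiding $Z$, whose label has that sign, with
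$$1\le|r(Q)|\le H,\qquad\ell(Q)\le73(m/B)\,|r(Q)|.$$

**Proof.** Negating $r$ and $k$ if necessary, assume the sign is positive. Obtain $N$ from Lemma 5.1. Let $G'$ be $G_y$ without $Z$ and $N$, with capacities $\xi$. Add a node $\infty$. For each $v\notin N$, add uncapacitated arcs $v\to\infty$ of label $-4D$ and $\infty\to v$ of label 0. Compute a circulation of maximum label $M$.

*Suppose $M<B$.* Network duality gives integer potentials $\pi(v)\in[0,4D]$ such that, with $\bar r(uv)=r(uv)+\pi(u)-\pi(v)$,
$$\sum_{a\in G'}\xi(a)\bar r(a)^+=M .$$
Put $\pi=0$ on $N$. Summing over all of $G_y$,
$$\sum_a\xi(a)\bar r(a)^+\le M+(4D+1)\big(\xi(Z)+\xi(\delta(N))\big)+\xi(E[N])=O(B\log m).$$
Since $\xi$ is a circulation, $\sum_a\xi(a)\bar r(a)=k-ry$. Therefore $\sum_a\xi(a)|\bar r(a)|=O(B\log m)$. The set $F=\{e:\bar r(e^+)\ne0\}$ then has $\kappa(F)=O(B\log m)$ and $\operatorname{per}(E\setminus F)=0$. This violates (II).

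*Suppose $M\ge B$.* Decompose the circulation into simple cycles and remove $\infty$. We get a fractional packing of cycles and paths of $G'$, where a cycle $Q$ has value $r(Q)$ and a path has value $r(Q)-4D$. The total value is $M$, and the total length is at most $\sum\xi\ell\le18m$. So some $Q$ has positive value and $\ell(Q)\le18(m/B)r(Q)$. If it is a cycle with $r(Q)\le4D$, we are done.

Otherwise $r(Q)>4D$, and $Q$ contains at least $r(Q)/(8D)$ arc-disjoint subpaths of label $4D$. One has length at most $144Dm/B$. Inside it choose a minimal subpath $P=u_0\cdots u_j$ of label $4D$. Every subpath of $P$ has label at most $4D$. Let $R$ be a simple path from $u_j$ to $u_0$ of length at most $2D$ that avoids $Z$.

Follow $R$, and cut it whenever it meets a node $u_i$ of smaller index than any met before. Each piece, together with the part of $P$ between its ends, is a simple cycle of label at most $4D+2D=H$. These cycles partition the closed walk $PR$, which has label at least $2D$ and length at most $146Dm/B$. One of the cycles with positive label has the required ratio. Q.E.D.

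**Proof of Lemma 4.1.** Take $y$ from Lemma 6.1 and the cycles from Lemma 7.2. Let $Z$ be their arcs. Both $k-ry$ and the window $[\tau,\tau+Hg]$ lie within $O(\sqrt m\log m)$ of zero.

While $k-ry$ is outside the window, push a unit around a cycle from Lemma 7.3 that moves it toward the window. No push jumps over the window, so all pushes have the same sign. Their total length is
$$O(\sqrt m\log m\cdot m/B)=O(m^{3/4})=o(B).$$
Hence $y$ stays $B$-close and $|ry-k|$ stays below $B$. Also $y$ does not change on $Z$. So Lemma 7.3 remains applicable.

At the end, $k-ry$ is a multiple of $g$ in the window. Dynamic programming finds a subset of the reserved cycles with exactly this label. Pushing a unit around each gives a feasible solution. All pushes since Lemma 6.1 have total length $o(B)$, so $\bar cy\le0.6\gamma+o(\gamma)\le\gamma$. Q.E.D.

## 8. Round or Branch

We use the round-or-cut method [3]. It rests on the following form of the ellipsoid method [11, Theorem 6.4.1]. Given a strong separation oracle for a polyhedron, and a bound on the encoding length of its defining inequalities, one can find a point in it or prove it empty in oracle-polynomial time.

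**Lemma 8.1.** Under the assumptions of Section 3, we can compute in polynomial time a list of at most $9m^2+1$ inequalities (I) and (II), and possibly a feasible solution. If (3.1) is feasible, then either this solution is optimal or $(x^*,\kappa^*)$ violates an inequality on the list.

**Proof.** Fix $W$. Run the ellipsoid method on the intersection of $K(W)$ with all inequalities (I) and (II). At a point outside $K(W)$, return a violated defining inequality. At a point inside, including any final output, apply Lemma 4.1, and halt if it gives an integer solution.

If no integer solution appears, the method declares the intersection empty. The same run is valid for the polyhedron defined by $K(W)$ and only the returned inequalities, so that polyhedron is empty too. Discard inequalities one at a time while emptiness persists. There are at most $9m^2$ variables, so by Helly's theorem at most $9m^2+1$ inequalities remain.

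Let $U=\lceil cx^\circ+3m^3\sum_ec_e\rceil$, an upper bound on $cx^*$. Perform binary search, maintaining:

- a value $W^-$ and a list that no point of $K(W^-)$ satisfies;
- a value $W^+$ and, if $W^+\le U$, a feasible solution of cost at most $W^+$.

Start with $W^-=-1$, the empty list, and $W^+=U+1$. End when $W^+=W^-+1$. If $cx^*\ge W^+$, the stored solution is optimal. Otherwise $(x^*,\kappa^*)\in K(W^-)$, so it violates a listed inequality. Q.E.D.

The following procedure solves (3.1). The parameters $m,B,\varphi,D$ stay fixed in all recursive calls.

**Step 0.** If the relaxation or the congruence modulo $g$ fails, report infeasibility. If $g=0$, solve the ordinary flow problem and return.

**Step 1.** Apply Lemma 8.1.

**Step 2.** Take each listed inequality $\kappa(F)\ge t$ in turn. Try every way of giving positive integer values, each within $3m^3$ of $x_e^\circ$, to fewer than $t$ arcs of $F$. Set the other arcs of $F$ to zero, delete $F$, and update $d$ and $k$.

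- For type (II), solve the remaining problem recursively.
- For type (I), where $F=\delta(X)$, try each integer within $9m^5$ of $\sum_{e\in E[X]}r_ex^\circ_e$ as the label of the flow on $E[X]$. Give the rest of the label to $E[V\setminus X]$, and solve the two problems recursively.

**Step 3.** Return the cheapest feasible solution assembled, or report that there is none.

If Step 1 does not supply an optimum, Lemmas 3.1 and 8.1 show that some trial in Step 2 agrees with $x^*$. Optimal solutions of its subproblems combine to an optimum. Correctness follows by induction.

## 9. Counting the Branches

Follow any path down the recursion tree.

A type (I) step passes to $X$ or to $V\setminus X$. Since $|X|\le3p/4$, either choice loses at least $|X|/3$ nodes. The sizes $|X|$ along the path therefore sum to at most $3m$. There are at most $3\sqrt m$ such steps, and their right-hand sides total at most $2400\varphi m=O(B)$.

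Passing to a subgraph replaces the period by a multiple of it. A type (II) step at least doubles the period or makes it zero. There are thus at most $1+\log_2m$ such steps, and their right-hand sides total $O(B\log^2m)$.

A step with right-hand side $t$ is specified by an index in the list, fewer than $t$ pairs of an arc and a value, and possibly a label and a side. Each item has $m^{O(1)}$ possibilities. An entire path is therefore specified by
$$O(B\log^3m)=O(m^{3/4}\log^4m)$$
bits, and the tree has $2^{O(m^{3/4}\log^4m)}$ nodes.

At each level, the largest entry of $d$ and $k$ grows by at most a factor polynomial in $m$. The depth is $O(\sqrt m)$, so all numbers have polynomial length. Depth-first traversal uses polynomial space. We have proved:

**Lemma 9.1.** Problem (3.1) on at most $m$ nodes is solvable deterministically in time $2^{O(m^{3/4}\log^4m)}L^{O(1)}$ and polynomial space.

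With the transformation of Section 3, this proves Theorem 1.2.

## 10. Applications

**A. Flexible shifts with overtime.** Allow every shift whose length lies between two given bounds. Let its nonnegative cost be the sum of period-dependent wages, a start premium, an end premium, and a convex function of its length. Uncrossing a nested pair preserves the first three terms and does not increase the fourth. So Theorem 1.1 gives a polynomial algorithm.

These matrices go beyond [1, 2]. With lengths 1, 2, 3 and $m\ge4$, three consecutive rows contain the columns $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. For circular 1's in rows, the last column would have to be adjacent to all three others in their cyclic order, which is impossible.

**B. Shifts that pass through several stations.** Suppose each worker serves a fixed number of stations in a fixed order, and each station has its own cyclic demand. Each stay has a lower and an upper bound, at most $m$, and a nonnegative convex cost in its length. The vectors of changeover times form a periodic lattice with submodular costs and polynomially many classes. Theorem 1.1 again applies.

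**C. Weighted exact matching.** In a bipartite graph on $m$ vertices, orient all edges from left to right. Use unit supplies and demands, and give red edges label 1 and other edges label 0. Adding a constant makes all weights nonnegative. Lemma 9.1 then finds a minimum-weight perfect matching with exactly $k$ red edges, for binary integer weights, in deterministic time $2^{O(m^{3/4}\log^4m)}L^{O(1)}$.
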